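# A Random Matrix Penalty for Optimal Tensor Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor models are usually fitted by least squares. For a symmetric rank-one signal in Gaussian noise, this is known to give the best possible direction. For matrices of any fixed rank, optimal estimates are obtained by an explicit shrinkage of the singular values. No comparable rule has been available for general low-rank tensors, whose components cannot be made orthogonal and whose cores are not determined by their singular values.

We give such a rule. It consists in adding to the least squares criterion one explicit function of the singular values of the unfoldings, the same for all signals. The minimizer asymptotically attains the risk of an oracle that knows the signal up to a rotation of each mode, at every noise level where that risk does not jump. The signal is deterministic, may be symmetric or not, and has an arbitrary core. No incoherence, spectral gap or minimal strength is assumed. For tensors of order $d\ge3$ and size $N$, the multilinear rank may grow at any rate $o(N^{1/(d-1)})$. Above a constant multiple of $N^{1/(d-1)}$, no estimator can match the oracle. The proof rests on a determinant inequality for the random matrices obtained by contracting the noise.

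## 1 Introduction

Many tasks in signal processing and machine learning require estimating a tensor $\mathcal X$ of order $d\ge 3$ from

$$\mathcal Y=\mathcal X+\frac{\sigma}{\sqrt N}\,\mathcal W, \tag{1}$$

where $\mathcal W$ is Gaussian noise and $N$ is the largest dimension. The signal may follow a canonical polyadic decomposition (CPD) with correlated factors, a Tucker model or a block-term model. In all these cases its unfoldings have rank at most some $r\ll N$. This is the only structure we assume.

For matrices of fixed rank, one keeps the singular vectors of the data and applies a known function to the singular values (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). The derivation splits the problem into orthogonal rank-one problems. A tensor admits no such splitting. Its core has on the order of $r^d$ parameters, and a strong component can reveal a weak one with which it shares a factor.

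**Statistical performance of low-rank estimators.** A natural benchmark is an *oracle* that is told $\mathcal X$ up to an orthogonal change of basis in each mode. It knows the rank, the weights and all the correlations between factors. Its risk is a lower bound for every orthogonally equivariant method, including least squares CPD, Tucker approximation and any shrinkage of the higher-order SVD. We address two questions.

1. (*Optimal shrinkage*) Is there an explicit low-rank fit that matches the oracle for every core, without knowing the core?
2. (*Admissible ranks*) Up to which rank is this possible?

**Related work.** For a symmetric rank-one signal, Jagannath et al. (2020) found the exact recovery threshold and proved that maximum likelihood (ML) achieves the optimal alignment. Ben Arous et al. (2019) counted the critical points of the likelihood by the Kac–Rice formula. Goulart et al. (2022) proposed studying these critical points through the spectra of contractions of the data. They derived a fixed-point equation under convergence and spectral separation hypotheses. Their approach was extended to asymmetric tensors by Seddik et al. (2024) and to correlated spikes by Qi and Decurninge (2025), under hypotheses of the same kind.

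At higher rank, Zhang and Xia (2018) obtained optimal rates for Tucker models, and Azaïs et al. (2026) gave non-asymptotic error bounds for ML. Lebeau et al. (2025) analyzed the higher-order SVD precisely when the signal grows with the dimension. Gerard and Hoff (2017) introduced mode-wise shrinkage rules tuned by unbiased risk estimation. These works do not identify an estimator with the optimal leading constant.

When the model is known and the rank is fixed, variational formulas give the limiting mutual information, and from it the Bayes risk (Lesieur et al., 2017; Chen et al., 2022; Rossetti and Reeves, 2025). These formulas describe an oracle of the above kind. Closest in spirit to our result is the theorem of Fan et al. (2021) on a rank-one matrix model with a known binary prior and a large known signal-to-noise ratio. They show that the optimizer of the free energy of Thouless, Anderson and Palmer (1977), or TAP free energy, recovers the posterior mean.

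**Summary of contributions.** We answer both questions. Theorem 2 is a non-asymptotic oracle inequality, with leading constant one, for a single penalized least squares estimator. It shows that this estimator approximates the posterior mean of the oracle, whatever the core. Theorem 4 shows that its range of ranks is the largest possible up to a constant factor. Theorem 5 expresses the mutual information through the optimal value of the criterion. To our knowledge, these results are new already for fixed $r\geq2$.

The penalty comes from the fixed-point equation of Goulart et al. (2022). Once the signal strength is eliminated, that equation is the stationarity condition of a penalized fit (Section 3.2). We show that the same penalty, summed over the singular values of all unfoldings, is optimal in general. Two tools are borrowed: the comparison of Gaussian matrices with their free models due to Bandeira et al. (2023), and the adaptive covering that Belius (2022) devised for spin glasses.

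## 2 Preliminaries and main results

### 2.1 Tensors and multilinear rank

Fix $d\ge3$. Each mode $j\in\{1,\dots,d\}$ has a *type* $k(j)\in\{1,\dots,K\}$, and every type occurs. Let $\mathbb T=\mathbb T(N_1,\dots,N_K)$ be the space of real tensors whose mode $j$ has dimension $N_{k(j)}$ and which are invariant under permutations of modes of equal type. Thus $K=1$ gives symmetric tensors and $K=d$ gives unconstrained ones.

We put $N=\max_k N_k$ and $c_k=N_k/N$, and assume $c_k\ge c_0>0$. The letters $C,c$ denote positive constants that depend only on $d$ and $c_0$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

A *family* is a list $M=(M_1,\dots,M_K)$ of matrices, and operations on families act type by type. A *frame* is a family of matrices with orthonormal columns. We write $M^{[j]}\mathcal T$ for the result of applying $M_{k(j)}$ to mode $j$ of $\mathcal T$, and $M\cdot\mathcal T=M^{[1]}\cdots M^{[d]}\mathcal T$. With $T_{(j)}$ the unfolding of $\mathcal T$ along mode $j$, set

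$$G_k(\mathcal T)=\sum_{j:\,k(j)=k}T_{(j)}T_{(j)}^{\mathsf T},\qquad\text{so that}\qquad \sum_j\langle\mathcal T,M^{[j]}\mathcal T\rangle=\sum_k\operatorname{tr}(M_kG_k). \tag{2}$$

The ranks of the $G_k$ form the multilinear rank of $\mathcal T$. Let $\mathbb L_r$ be the closed cone of tensors for which they are all at most $r$, where $r\le\min_kN_k$. Each $\mathcal X\in\mathbb L_r$ can be written $X\cdot\mathcal S$, with $X$ a frame with $r$ columns and $\mathcal S\in\mathbb T(r,\dots,r)$ a *core*.

### 2.2 Gaussian noise and the oracle

The noise $\mathcal W$ has density proportional to $e^{-|\mathcal W|^2/2}$ on $\mathbb T$. The *orbit* of $\mathcal X$ is the set of tensors $O\cdot\mathcal X$ with all $O_k$ orthogonal. Let $\mathcal X_{\rm or}(\mathcal Y)$ be the posterior mean in model (1) under the uniform prior on this orbit, and let

$$\operatorname{mmse}(\sigma)=\mathbb E\,|\mathcal X_{\rm or}(\mathcal Y)-\mathcal X|^2 .$$

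Since $\mathcal X_{\rm or}$ is equivariant, its risk is constant on the orbit. Hence $\operatorname{mmse}(\sigma)$ is both the minimax risk over the orbit and the smallest risk at $\mathcal X$ of any equivariant estimator. It is nondecreasing in $\sigma$. When $r^{d-1}\le N$ it is at most $C\sigma^2r$ (Lemma 10), so risks are measured on the scale $r$.

We also write $\iota(\sigma)$ for $N^{-1}$ times the mutual information between signal and data under the same prior.

### 2.3 The spectral penalty

For $g\ge0$, let $q(g)=\frac12\big(\sqrt{g^2+4g}-g\big)$. This is the solution in $[0,1)$ of $q^2/(1-q)=g$. Throughout,

$$\omega=\frac{r^{d-1}}{N},\qquad s=\omega^{1/18},\qquad \ell=\log\Big(e+\frac{|\mathcal X|^2}{r}\Big).$$

**Definition 1 (Penalty and estimator).** With $Q_k=q\big(G_k(\mathcal T)/c_k\big)$, set

$$p(\mathcal T)=\frac12\sum_kc_k\operatorname{tr}\big[Q_k-\log(I-Q_k)\big],\qquad \kappa(\mathcal T)=p(\mathcal T)-\sum_kc_k\operatorname{tr}Q_k .$$

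For $\sigma=1$, the estimator is

$$\hat{\mathcal X}(\mathcal Y)=\operatorname*{arg\,min}_{\mathcal T\in\mathbb L_r}\ \frac12|\mathcal Y-\mathcal T|^2+p(\mathcal T)+s^2\kappa(\mathcal T). \tag{3}$$

For other noise levels it is $\sigma\hat{\mathcal X}(\mathcal Y/\sigma)$. Its mean squared error is denoted by $\operatorname{risk}(\sigma)$.

The term $s^2\kappa$ is a vanishing fraction of $p$ and serves to break near-ties. Without it, (3) amounts to maximizing

$$F(\mathcal T;\mathcal Y)=\langle\mathcal Y,\mathcal T\rangle-\tfrac12|\mathcal T|^2-p(\mathcal T),\qquad\text{with value}\quad \Phi(\mathcal Y)=\max_{\mathcal T\in\mathbb L_r}F(\mathcal T;\mathcal Y).$$

Every solution of (3) is a subgradient of the finite convex function $\mathcal Y\mapsto\max_{\mathbb L_r}(F-s^2\kappa)$. The solution is therefore unique for almost every $\mathcal Y$, and $\hat{\mathcal X}$ is equivariant.

### 2.4 Main results

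#### 2.4.1 Optimality for every core

**Theorem 2.** *There is $\omega_0=\omega_0(d,c_0)>0$ such that, if $\omega\le\omega_0$, then for every $\mathcal X\in\mathbb L_r$ and $\sigma=1$,*

$$\operatorname{risk}(1)-\operatorname{mmse}(1)=\mathbb E|\hat{\mathcal X}-\mathcal X_{\rm or}|^2\le 2\big[\operatorname{mmse}(1+s)-\operatorname{mmse}(1-s)\big]+C\ell rs. \tag{4}$$

The bracket matters only near a discontinuous phase transition of the oracle. Since $\operatorname{mmse}$ is monotone, there is little room for such transitions.

**Corollary 3.** *Under the same assumptions,*

$$\int_1^2\big[\operatorname{risk}(\sigma)-\operatorname{mmse}(\sigma)\big]\,d\sigma\le C\ell rs .$$

*Moreover, along any sequence of signals for which $\ell s\to0$ and $\operatorname{mmse}/r$ converges pointwise, $\operatorname{risk}/r$ has the same limit at every point where that limit is continuous.*

If $|\mathcal X|^2=O(r)$, the condition $\ell s\to0$ is exactly $r=o(N^{1/(d-1)})$. If $r\le N^{1/(d-1)-\varepsilon}$ for some $\varepsilon>0$, it holds for all signals of polynomially bounded norm, however ill-conditioned.

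Note that $r$ is only an upper bound on the rank. Taking $r=\lceil\log N\rceil$ gives $rs\to0$, so one estimator serves all fixed cores of all sizes.

#### 2.4.2 The largest admissible rank

**Theorem 4.** *There is $\omega_1=\omega_1(d,c_0)$ with the following property. If $\omega\ge\omega_1$, then for any estimators $\tilde{\mathcal X}_\sigma$ there is $\mathcal X\in\mathbb L_r$ with $|\mathcal X|^2\le\omega r$ such that*

$$\int_1^2\Big[\mathbb E|\tilde{\mathcal X}_\sigma(\mathcal Y)-\mathcal X|^2-\operatorname{mmse}(\sigma)\Big]d\sigma\ge c\,\omega r .$$

#### 2.4.3 The value of the criterion

**Theorem 5.** *Under the assumptions of Theorem 2,*

$$\Big|\,\mathbb E\,\Phi(\mathcal Y)-\tfrac12|\mathcal X|^2+\iota(1)\Big|\le C\ell rs^3 .$$

The quantity $\frac12|\mathcal X|^2-\iota(1)$ is the expected log-likelihood ratio of the oracle against pure noise, divided by $N$. The single statistic $\Phi(\mathcal Y)$ thus reproduces it for every core.

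## 3 Penalized estimation and the spectra of contractions

This section interprets the estimator. Only Lemma 6 is used in the proofs.

### 3.1 The shrinkage rule

Write a maximizer of $F$ as $U\cdot\mathcal T$, where $U_k$ holds the eigenvectors of its matrix $G_k$ with eigenvalues $g_{k,i}>0$. Let $\mathcal C=U^{\mathsf T}\cdot\mathcal Y$ be the least squares core for these subspaces. Stationarity, derived in (7) below, reads

$$T_{i_1\dots i_d}=\frac{C_{i_1\dots i_d}}{1+a_{k(1),i_1}+\dots+a_{k(d),i_d}},\qquad a_{k,i}(1+a_{k,i})=\frac{c_k}{g_{k,i}},\quad a_{k,i}>0. \tag{5}$$

The contributions of the modes add in the denominator, whereas mode-wise shrinkage multiplies them. The penalty also takes part in the choice of the subspaces.

For $d=K=2$, rule (5) maps a singular value $y$ to the number $t$ with $2y=\sqrt{t^2+4c_1}+\sqrt{t^2+4c_2}$. This gives $t=y^{-1}\sqrt{(y^2-c_1-c_2)^2-4c_1c_2}$, the optimal shrinker of Gavish and Donoho (2017).

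### 3.2 The symmetric rank-one model

Let $\mathcal X=\lambda x^{\otimes d}$. The equations of Goulart et al. (2022, Theorem 3) for a limiting eigenvalue $\mu$ and alignment $\alpha$ are

$$\mu=\lambda\alpha^d-\frac m{d-1},\qquad \lambda\alpha^{d-2}=\mu+\frac md,\qquad \frac{m^2}{d(d-1)}+\frac{\mu m}{d-1}+1=0 .$$

Here $m$ is the Stieltjes transform of the limiting spectrum of a contraction, evaluated at $\mu/(d-1)$. Put $t=\lambda\alpha^d$ and $a=\alpha^{-2}-1$. The first two equations give $m=-d(d-1)ta$, and the system becomes

$$\mu=t(1+da),\qquad dt^2a(1+a)=1 .$$

The strength $\lambda$ has disappeared, and what remains is (5).

At this point $F$ equals $\frac12[\lambda^2\alpha^{2d}+\alpha^2+\log(1-\alpha^2)]$. This is the function whose sign defines the threshold of Jagannath et al. (2020). That threshold is therefore the point where the penalized fit becomes better than the zero tensor.

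### 3.3 The role of random matrix theory

At a critical point of $F$, the Hessian with respect to the subspaces is a block matrix of contractions of the noise. For our penalty it can be brought, up to a small error, to the form $I+\mathbb EH^2-H$ with $H$ Gaussian. Such matrices obey a general inequality, proved in Appendix B.

**Lemma 6.** *Let $H=\sum_i\xi_iH_i$, where the $H_i$ are real symmetric $D\times D$ matrices, $D\ge2$, and the $\xi_i$ are independent standard Gaussians. Put $V=\mathbb EH^2$ and $v^2=\sup_{|M|\le1}\mathbb E(\operatorname{tr}HM)^2$. Let $V_0$ be symmetric and $0<\eta\le1$. If $\|V-V_0\|$, $v^2$ and $v^2\|V\|$ are all at most $\eta^5$, then*

$$\log\mathbb E\,|\det(I+V_0-H)|\le\tfrac12\operatorname{tr}V_0+3D\eta .$$

The lemma needs no gap between the spectrum and the origin. This is why our theorems have no spectral separation hypothesis.

With Lemma 6 we show that, under pure noise and for data of controlled size, $e^{N\Phi}$ has expectation at most $e^{o(Nr)}$. It thus behaves like a normalized maximum likelihood in the sense of Shtarkov (1987), and cannot beat the true likelihood ratio. Conversely, $F$ dominates the TAP free energy of every core, which is the content of Lemma 7(c) below. This lets a covering argument show that $e^{N\Phi}$ does as well as the true likelihood ratio. Varying the noise level then turns values into risks.

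### 3.4 Discussion

Our results are statistical. For $r=1$, problem (3) contains best rank-one approximation, which is NP-hard in the worst case (Hillar and Lim, 2013), and we claim no efficient algorithm. We assume Gaussian noise of known level and comparable dimensions. We make no optimality claim exactly at a jump of the oracle risk, and we have not tried to optimize the exponent $1/18$.

## 4 Proof of the main results

**Notational conventions.** In Sections 4.1–4.3, $\omega$ is small enough. By equivariance, we take $\mathcal X=X\cdot\mathcal S$ with $X$ a uniformly random frame. We write

$$\mathcal N=\mathcal W/\sqrt N,\qquad \mathcal Y=\mathcal X+\mathcal N,\qquad f=\tfrac12|\mathcal X|^2-\iota(1).$$

Thus $Nf$ is the relative entropy of the law of $\mathcal Y$ with respect to that of $\mathcal N$. Let

$$\|\mathcal Y\|_{(r)}=\max\{\langle\mathcal Y,\mathcal T\rangle:\mathcal T\in\mathbb L_r,\ |\mathcal T|\le1\}.$$

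The first two derivatives of $U\mapsto U\cdot\mathcal T$ are denoted by $\mathsf D_U\mathcal T[Z]$ and $\mathsf D_U^2\mathcal T[Z,Z']$. The first is the sum over $j$ of the tensors with $Z$ applied to mode $j$ and $U$ to the other modes. The second is the sum over ordered pairs $j\ne j'$, with $Z$ on mode $j$, $Z'$ on mode $j'$ and $U$ elsewhere.

We use the following facts, proved in Appendix A.

**Lemma 7.** *Let $\mathcal T\in\mathbb L_r$.*

*(a) $0\le\kappa(\mathcal T)\le p(\mathcal T)\le Cr\log(e+|\mathcal T|^2/r)$.*

*(b) $|\sigma p(\mathcal T/\sigma)-p(\mathcal T)-(\sigma-1)\kappa(\mathcal T)|\le Cr(\sigma-1)^2$ for $\sigma\in[\frac12,2]$.*

*(c) If $x$ is a frame, $P$ is a family of orthogonal projectors and $M=Px$, then*

$$2p(M\cdot\mathcal S)\le\big|\mathsf D_M\mathcal S[x-M]\big|^2-\sum_kc_k\log\det(I-M_k^{\mathsf T}M_k).$$

### 4.1 Upper bound on the value

**Proposition 8.** *For every $\beta\ge1$,*

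$$\mathbb E\Big[e^{N\Phi(\mathcal N)}\,\mathbf 1\{\|\mathcal N\|_{(r)}^2\le\beta r\}\Big]\le\beta^{r^d/2}\exp\big(CNr\omega^{1/5}\big). \tag{6}$$

*Consequently, $\mathbb E\,\Phi(\mathcal Y)\le f+C\ell rs^3$.*

If the zero tensor maximizes $F$, then $\Phi=0$, and this case contributes at most one to (6). Otherwise a maximizer has multilinear rank exactly $\rho$ for some $\rho\in\{1,\dots,r\}^K$. We fix $\rho$ and bound the corresponding contribution $I_\rho$.

#### 4.1.1 A change of variables

Put $n_k=N_k-\rho_k$, $D=\sum_kn_k\rho_k$ and $D_0=\dim\mathbb T(\rho)\le r^d$. The tensors of multilinear rank $\rho$ form a smooth manifold $\mathbb M$ of dimension $D+D_0$, fibered over the product $\mathrm{Gr}$ of the Grassmannians $\mathrm{Gr}(N_k,\rho_k)$. Its points are the tensors $U\cdot\mathcal T$ with $U$ a frame, $\mathcal T\in\mathbb T(\rho)$ and all $G_k=G_k(\mathcal T)$ invertible.

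The tangent vectors are $U\cdot\dot{\mathcal T}+\mathsf D_U\mathcal T[Z]$ with $U^{\mathsf T}Z=0$. Their squared norm is $|\dot{\mathcal T}|^2+\sum_k\operatorname{tr}(Z_kG_kZ_k^{\mathsf T})$. If $\mathrm{Gr}$ carries the metric $|Z|^2$, the volume element of $\mathbb M$ is therefore

$$\prod_k(\det G_k)^{n_k/2}\,d\mathcal T\,d\mathrm{vol}_{\mathrm{Gr}} .$$

The penalty is smooth on $\mathbb M$ and does not depend on $U$. Set $A_k=Q_k^{-1}-I$. By (16) in Appendix A, $dp=\frac12\sum_k\operatorname{tr}(A_k\,dG_k)$, so $\nabla p(\mathcal T)=\sum_jA^{[j]}\mathcal T$. Hence $U\cdot\mathcal T$ is a critical point of $F(\cdot\,;\mathcal N)$ on $\mathbb M$ if and only if

$$\mathcal N=U\cdot\mathcal C+\nu,\qquad \mathcal C=\mathcal C(\mathcal T)=\mathcal T+\sum_jA^{[j]}\mathcal T, \tag{7}$$

with $\nu$ normal to $\mathbb M$. The definition of $q$ gives

$$G_kA_k=c_kQ_k,\qquad G_kA_k^2=c_k(I-Q_k),\qquad G_k(I+A_k)=c_kA_k^{-1}. \tag{8}$$

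View (7) as a map from the normal bundle of $\mathbb M$ to $\mathbb T$, as in the tube formula or in Brendle (2021). Its differential is block triangular. The normal block is the identity. Differentiating the critical point equation shows that the tangent block is the Hessian $\mathsf H$ of $-F(\cdot\,;\mathcal N)$ on $\mathbb M$. The Jacobian is thus $|\det\mathsf H|$.

Let $\Omega$ be the set of cores $\mathcal T$ as above that maximize $F(\cdot\,;\mathcal C(\mathcal T))$ over $\mathbb T(\rho)$ and satisfy $|\mathcal C(\mathcal T)|^2\le\beta r$. Since $\mathcal C=U^{\mathsf T}\cdot\mathcal N$, on the event in (6) any global maximizer in $\mathbb M$ has $\mathcal T\in\Omega$ and $\mathsf H\succeq0$. The area formula yields

$$I_\rho\le\Big(\frac N{2\pi}\Big)^{\frac{D+D_0}2}\mathrm{vol}(\mathrm{Gr})\int_\Omega e^{NF(\mathcal T;\mathcal C)-N|\mathcal C|^2/2}\prod_k(\det G_k)^{\frac{n_k}2}\ \mathbb E\big[\det\mathsf H\ \mathbf 1_{\mathsf H\succeq0}\big]\,d\mathcal T. \tag{9}$$

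In the expectation, $\nu$ is a centered Gaussian vector of the normal space with covariance $I/N$.

#### 4.1.2 The Hessian as a matrix of contractions

When $\mathsf H\succeq0$, Fischer's inequality bounds $\det\mathsf H$ by the product of the determinants of its two diagonal blocks. The $\dot{\mathcal T}$ block is the derivative $\mathcal C'(\mathcal T)$.

For the $Z$ block, use the curve of frames

$$U(u)=(U+uZ)(I+u^2Z^{\mathsf T}Z)^{-1/2}=U+uZ-\tfrac{u^2}2UZ^{\mathsf T}Z+O(u^3).$$

The norm and the penalty of $U(u)\cdot\mathcal T$ are constant. The block is therefore the quadratic form

$$\sum_j\big\langle\mathcal C,(Z^{\mathsf T}Z)^{[j]}\mathcal T\big\rangle-\big\langle\nu,\mathsf D^2_U\mathcal T[Z,Z]\big\rangle. \tag{10}$$

Let $B_k=A_k/c_k$ and substitute $Z_k=U_k^\perp\Xi_kB_k^{1/2}$, where $U_k^\perp$ completes $U_k$ to an orthogonal matrix and $\Xi_k\in\mathbb R^{n_k\times\rho_k}$. By (8), the metric becomes $\sum_k\operatorname{tr}(\Xi_kQ_k\Xi_k^{\mathsf T})$. For $j\ne j'$, put $\mathcal T^{jj'}=(B^{1/2})^{[j]}(B^{1/2})^{[j']}\mathcal T$. By (2) and (8),

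$$|\mathcal T^{jj'}|^2=\langle B^{[j]}\mathcal T,B^{[j']}\mathcal T\rangle\le\sum_k\operatorname{tr}(G_kB_k^2)\le Cr. \tag{11}$$

This bound holds however large or degenerate $\mathcal T$ is.

Insert $\mathcal C=\mathcal T+\sum_{j'}A^{[j']}\mathcal T$ into (10). The term $\mathcal T$ and the terms with $j'=j$ contribute $\sum_k\operatorname{tr}[Z_k^{\mathsf T}Z_kG_k(I+A_k)]=|\Xi|^2$. Hence (10) has matrix $I+V_0-H$ in the variables $\Xi$, where

$$\langle\Xi,V_0\Xi\rangle=\sum_{j\ne j'}c_{k(j')}\,|\Xi^{[j]}\mathcal T^{jj'}|^2,\qquad \langle\Xi,H\Xi'\rangle=\big\langle\nu,\mathsf D^2_U\mathcal T[Z,Z']\big\rangle .$$

We now check the hypotheses of Lemma 6. The tensor $\mathsf D^2_U\mathcal T[Z,Z']$ is normal to $\mathbb M$, because each of its terms has two modes orthogonal to $U$. So $\mathbb E|H\Xi|^2$ is the sum of $|\mathsf D^2_U\mathcal T[Z,Z']|^2/N$ as $\Xi'$ runs over the standard basis.

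Terms with different sets $\{j,j'\}$ are orthogonal. The squares of the term $(j,j')$ sum to $n_{k(j')}|\Xi^{[j]}\mathcal T^{jj'}|^2$. Its scalar products with the term $(j',j)$ vanish if $k(j)\ne k(j')$. If $k(j)=k(j')$, they sum to $|\Xi^{[j]}\mathcal T^{jj'}|^2$, by the symmetry of $\mathcal T^{jj'}$ in these two modes. Thus $V=\mathbb EH^2$ satisfies

$$\langle\Xi,V\Xi\rangle=\sum_{j\ne j'}\frac{n_{k(j')}+\mathbf 1_{k(j)=k(j')}}N\,|\Xi^{[j]}\mathcal T^{jj'}|^2 .$$

By (11), $\|V\|\le Cr$ and $\|V-V_0\|\le Cr^2/N$.

Next, $\operatorname{tr}(HM)$ is the scalar product of $\nu$ with a sum of $d(d-1)$ tensors. Each is obtained by contracting a block of $M$ with modes $j,j'$ of $\mathcal T^{jj'}$, and has norm at most $|M|\,|\mathcal T^{jj'}|$ by Cauchy–Schwarz. So $v^2\le Cr/N$.

Since $d\ge3$, we have $r^2/N\le\omega$, and Lemma 6 applies with $\eta=C\omega^{1/5}$. Moreover,

$$\operatorname{tr}V_0=\sum_{j\ne j'}n_{k(j)}c_{k(j')}|\mathcal T^{jj'}|^2\le N\chi,\qquad\text{where}\quad \chi=\sum_{j\ne j'}\langle A^{[j]}\mathcal T,A^{[j']}\mathcal T\rangle .$$

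Dividing by the determinant of the metric, we obtain

$$\mathbb E\big[\det\mathsf H\ \mathbf 1_{\mathsf H\succeq0}\big]\le|\det\mathcal C'(\mathcal T)|\ \prod_k(\det Q_k)^{-n_k}\ \exp\big(N\chi/2+CNr\omega^{1/5}\big).$$

#### 4.1.3 Cancellation of the exponent

Recall that $G_k=c_kQ_k^2(I-Q_k)^{-1}$. Lemma 10(d) and the inequality $n_k\log(eN_k/n_k)\le N_k$ give

$$\Big(\frac N{2\pi}\Big)^{\frac D2}\mathrm{vol}(\mathrm{Gr})\prod_k\frac{(\det G_k)^{n_k/2}}{(\det Q_k)^{n_k}}\le\exp\Big(\frac N2\sum_kc_k\big[\rho_k-\log\det(I-Q_k)\big]\Big).$$

On the other hand, (2) and (8) give $|\mathcal C-\mathcal T|^2=\sum_kc_k\operatorname{tr}(I-Q_k)+\chi$. Therefore

$$2F(\mathcal T;\mathcal C)-|\mathcal C|^2=-|\mathcal C-\mathcal T|^2-2p(\mathcal T)=-\chi-\sum_kc_k\big[\rho_k-\log\det(I-Q_k)\big].$$

The leading terms in (9) cancel exactly, for every core. What remains is

$$I_\rho\le e^{CNr\omega^{1/5}}\Big(\frac N{2\pi}\Big)^{D_0/2}\int_\Omega|\det\mathcal C'(\mathcal T)|\,d\mathcal T .$$

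For almost every $\mathcal C$, the maximizer of $F(\cdot\,;\mathcal C)$ is unique, by the subgradient argument of Section 2.3. By the area formula, the last integral is then at most the volume of a ball of radius $\sqrt{\beta r}$ in dimension $D_0$. This volume is at most $(2\pi e\beta r/D_0)^{D_0/2}$. Since $u\mapsto(ey/u)^{u/2}$ increases on $(0,y]$ and $D_0\le r^d\le\beta Nr$,

$$I_\rho\le e^{CNr\omega^{1/5}}(e\beta/\omega)^{r^d/2}.$$

Summing over the $r^K$ values of $\rho$ and using $r^d=Nr\omega$ proves (6).

Now put $\Psi(\mathcal Y)=N\Phi(\mathcal Y)-r^d\log\big(e+\|\mathcal Y\|_{(r)}^2/r\big)$. Applying (6) on the shells defined by $\beta=1,e,e^2,\dots$ gives $\log\mathbb Ee^{\Psi(\mathcal N)}\le CNr\omega^{1/5}$. The variational inequality for relative entropy gives

$$\mathbb E\Psi(\mathcal Y)\le Nf+\log\mathbb Ee^{\Psi(\mathcal N)}.$$

Finally, $\mathbb E\log(e+\|\mathcal Y\|^2_{(r)}/r)\le C\ell$ by Jensen's inequality and Lemma 10(a). As $\omega\le\omega^{1/5}\le s^3$, Proposition 8 follows. $\square$

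### 4.2 A near-maximizer built from a posterior sample

Given $\mathcal Y$, draw $X'$ from the posterior law of $X$, independently of $X$, and put $\mathcal X'=X'\cdot\mathcal S$. Then $(\mathcal X',\mathcal Y)$ has the same law as $(\mathcal X,\mathcal Y)$, and $\mathbb E|\mathcal X'-\mathcal X|^2=2\operatorname{mmse}(1)$.

**Proposition 9.** *There is a random $\mathcal T_*\in\mathbb L_r$, a function of $(X,X',\mathcal N)$, such that $|\mathcal T_*|\le|\mathcal X|$ and*

$$\mathbb EF(\mathcal T_*;\mathcal Y)\ge f-C\ell rs^3,\qquad |\mathcal T_*-\mathcal X|^2+|\mathcal T_*-\mathcal X'|^2=|\mathcal X-\mathcal X'|^2. \tag{12}$$

Together, Propositions 8 and 9 prove Theorem 5. The construction below adapts the covering of Belius (2022) to frames with a growing number of columns.

#### 4.2.1 Nested subspaces

Set $\theta=\omega^{1/5}$, $n=\lceil\theta^{-2}\rceil$ and $\theta'=\theta/(1+|\mathcal X|/\sqrt r)$. For each $m\le nr$, fix a $\theta'$-net of the operator norm unit ball of $\mathbb R^{m\times r}$, contained in that ball. List each net, with repetitions if needed, as a sequence of length $\lfloor(3/\theta')^{nr^2}\rfloor$.

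To each frame $x$ we attach increasing families of subspaces $E_0,\dots,E_n$, with projectors $P_0,\dots,P_n$. We write $M_t=P_tx$ and $\mathcal T_t=M_t\cdot\mathcal S$. Let $E_{0,k}$ be the column space of $X_k$. For $t<n$, proceed as follows.

1. Express $M_t$ in the orthonormal bases of $E_t$ given by Gram–Schmidt, and round it to the nets. This gives a family $\tilde M_t$ with columns in $E_t$. Call $z_t$ the list of the $K$ indices used.
2. Define the family $\Gamma_t$ by $\langle\Gamma_t,Z\rangle=\langle\mathcal N,\mathsf D_{\tilde M_t}\mathcal S[Z]\rangle$ for all $Z$.
3. Let $E_{t+1,k}$ be spanned by $E_{t,k}$ and the $r$ columns of $\Gamma_{t,k}$.

Then $\dim E_{t,k}\le(t+1)r$. The subspaces depend on $x$ only through the *code* $z=(z_0,\dots,z_{n-1})$, and there are at most $(3/\theta')^{Kn^2r^2}$ codes.

Splitting each mode along $E_t\oplus E_t^\perp$ gives the orthogonal decomposition

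$$x\cdot\mathcal S=\mathcal T_t+\mathcal O_t+\mathcal R_t,\qquad \mathcal O_t=\mathsf D_{M_t}\mathcal S[x-M_t].$$

The three parts have respectively zero, one, and at least two modes in $E_t^\perp$.

The $\mathcal T_t$ are orthogonal projections of $x\cdot\mathcal S$ on increasing subspaces of $\mathbb T$, all of which contain $\mathcal X$. Hence $\sum_{t<n}|\mathcal T_{t+1}-\mathcal T_t|^2\le|x\cdot\mathcal S-\mathcal X|^2$. Let $t=t(x)<n$ be the first index with

$$|\mathcal T_{t+1}-\mathcal T_t|\le\theta\,|x\cdot\mathcal S-\mathcal X|.$$

We define $\mathcal T_*$ as $\mathcal T_{t(x)}$ for $x=X'$. It is a projection of $\mathcal X'$ on a subspace containing $\mathcal X$. This gives the norm bound and the identity in (12).

#### 4.2.2 The part with one mode outside

Let $t=t(x)$. Since $\langle\Gamma_t,x-M_{t+1}\rangle=0$,

$$\langle\mathcal N,\mathcal O_t\rangle=\big\langle\mathcal N,\mathsf D_{M_t}\mathcal S[M_{t+1}-M_t]\big\rangle+\big\langle\mathcal N,(\mathsf D_{M_t}\mathcal S-\mathsf D_{\tilde M_t}\mathcal S)[x-M_{t+1}]\big\rangle .$$

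Both tensors paired with $\mathcal N$ on the right lie in $\mathbb L_{3r}$. The first is an orthogonal component of $\mathcal T_{t+1}-\mathcal T_t$. The second has norm at most $d^2\theta'|\mathcal S|\le d^2\theta\sqrt r$. Therefore

$$|\langle\mathcal N,\mathcal O_t\rangle|\le\theta\,\|\mathcal N\|_{(3r)}\big(|x\cdot\mathcal S-\mathcal X|+d^2\sqrt r\big). \tag{13}$$

For $x=X'$, the right side has expectation at most $C\theta r$, by Cauchy–Schwarz and Lemma 10(a).

#### 4.2.3 The remainder

Still with $t=t(x)$, define

$$w(x)=\exp\Big(N\langle\mathcal N,\mathcal R_t\rangle-\frac N2|\mathcal R_t|^2\Big)\prod_k\det\big(I-M_{t,k}^{\mathsf T}M_{t,k}\big)^{-(1-\theta)N_k/2}.$$

For a fixed index $t$ and a fixed code $z$, let $w_{t,z}(x)$ be the same expression computed with the subspaces generated by $z$. These do not depend on $x$, and $w\le\sum_{t,z}w_{t,z}$.

Fix $t$, $z$ and $X$. Each $\Gamma_u$ reveals the projection of $\mathcal N$ on the range of $\mathsf D_{\tilde M_u}\mathcal S$, and this range is determined by $\Gamma_0,\dots,\Gamma_{u-1}$. By induction, given $\Gamma_0,\dots,\Gamma_{t-1}$, the component of $\mathcal N$ orthogonal to these $t$ ranges is still centered Gaussian with covariance $I/N$.

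Every tensor in these ranges is a sum of terms with at most one mode outside $E_t$, so it is orthogonal to $\mathcal R_t$. The exponential factor in $w_{t,z}(x)$ therefore has conditional mean one for each $x$.

It remains to integrate the determinants against the uniform probability measure $dx$ on frames. Lemma 10(c) applies, because $(n+1)r\le3\theta^3N\le\theta N_k/2$. It bounds the integral by $(2/\theta)^{Knr^2/2}$. We sum over $t$ and $z$, and use $n^2r\le4\theta N$, to get

$$\log\mathbb E\int w(x)\,dx\le Cn^2r^2\log\frac3{\theta'}\le CNr\theta\Big(\ell+\log\frac1\theta\Big)\le CN\ell rs^3. \tag{14}$$

#### 4.2.4 Comparison with the likelihood ratio

Let $h(x)=N\langle\mathcal Y,x\cdot\mathcal S\rangle-\frac N2|\mathcal S|^2$ and $\Lambda=\int e^{h(x)}dx$. Then $\mathbb E\log\Lambda=Nf$, and $X'$ has density $e^h/\Lambda$ given $(X,\mathcal N)$. Since $\mathcal X$ is orthogonal to $\mathcal O_t$ and $\mathcal R_t$,

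$$\frac{h(x)}N=\Big[\langle\mathcal Y,\mathcal T_t\rangle-\tfrac12|\mathcal T_t|^2\Big]+\Big[\langle\mathcal N,\mathcal O_t\rangle-\tfrac12|\mathcal O_t|^2\Big]+\Big[\langle\mathcal N,\mathcal R_t\rangle-\tfrac12|\mathcal R_t|^2\Big].$$

We bound $-\frac12|\mathcal O_t|^2$ by $-\frac{1-\theta}2|\mathcal O_t|^2$ and apply Lemma 7(c). This gives

$$h(x)\le NF(\mathcal T_t;\mathcal Y)+N\theta\,p(\mathcal T_t)+N\langle\mathcal N,\mathcal O_t\rangle+\log w(x).$$

Set $x=X'$, add $\log\Lambda-h(X')$ to both sides and take expectations. By Jensen's inequality,

$$\mathbb E\log\big[w(X')\Lambda e^{-h(X')}\big]\le\log\mathbb E\int w(x)\,dx .$$

Lemma 7(a), (13) and (14) now give $f\le\mathbb EF(\mathcal T_*;\mathcal Y)+C\ell rs^3$. This proves Proposition 9. $\square$

### 4.3 From the value to the risk

Call a random $\mathcal T\in\mathbb L_r$ with finite second moment a *near-maximizer* if $\mathbb EF(\mathcal T;\mathcal Y)\ge f-C\ell rs^2$. It may depend on $\mathcal X$ and on additional randomness. For $\sigma>0$, define

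$$J_\sigma(\mathcal T)=\langle\mathcal N,\mathcal T-\mathcal X\rangle-\frac{|\mathcal T-\mathcal X|^2}{2\sigma}-\sigma p(\mathcal T/\sigma).$$

Expanding the square shows that

$$J_\sigma(\mathcal T)=\sigma F\Big(\frac{\mathcal T}\sigma;\frac{\mathcal X}\sigma+\mathcal N\Big)-\frac{|\mathcal X|^2}{2\sigma}-\langle\mathcal N,\mathcal X\rangle .$$

Let $\sigma=1\pm s$. Proposition 8, applied to the signal $\mathcal X/\sigma$, gives $\mathbb EJ_\sigma(\mathcal T)\le-\sigma\iota(\sigma)+C\ell rs^3$. A near-maximizer also satisfies $\mathbb EJ_1(\mathcal T)\ge-\iota(1)-C\ell rs^2$. Subtracting, and using Lemmas 7(b) and 10(b), we find

$$(\sigma-1)\Big[\frac{\mathbb E|\mathcal T-\mathcal X|^2}{2\sigma}-\mathbb E\kappa(\mathcal T)+\iota(1)\Big]\le\sigma\int_1^\sigma\frac{\operatorname{mmse}(u)}{u^3}\,du+C\ell rs^2 .$$

The function $\operatorname{mmse}$ is nondecreasing and at most $Cr$ on $[\frac12,2]$. Dividing by $\pm s$, we see that every near-maximizer satisfies

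$$\begin{aligned}\frac{\mathbb E|\mathcal T-\mathcal X|^2}{2(1+s)}-\mathbb E\kappa(\mathcal T)+\iota(1)&\le\operatorname{mmse}(1+s)+C\ell rs,\\[2pt] \frac{\mathbb E|\mathcal T-\mathcal X|^2}{2(1-s)}-\mathbb E\kappa(\mathcal T)+\iota(1)&\ge\operatorname{mmse}(1-s)-C\ell rs.\end{aligned} \tag{15}$$

Among near-maximizers, a smaller $\kappa$ thus means a smaller risk. This explains the last term of (3).

*Proof of Theorem 2.* The tensor $\mathcal T_*$ is a near-maximizer. Since $(\mathcal X',\mathcal Y)$ has the same law as $(\mathcal X,\mathcal Y)$, the second line of (15) holds for $\mathcal T_*$ with either $\mathcal X$ or $\mathcal X'$ as the signal. By (12), the two mean squared errors add up to $2\operatorname{mmse}(1)$. Averaging the two inequalities gives

$$\mathbb E\kappa(\mathcal T_*)-\iota(1)\le\tfrac12\operatorname{mmse}(1)-\operatorname{mmse}(1-s)+C\ell rs .$$

By the definition of the estimator,

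$$F(\hat{\mathcal X};\mathcal Y)-s^2\kappa(\hat{\mathcal X})\ge F(\mathcal T_*;\mathcal Y)-s^2\kappa(\mathcal T_*).$$

Comparison with the zero tensor gives $|\hat{\mathcal X}|\le2\|\mathcal Y\|_{(r)}$. Also, $\kappa\ge0$ and $\kappa(\mathcal T_*)\le C\ell r$. Hence $\hat{\mathcal X}$ is a near-maximizer. Moreover, Propositions 8 and 9 give

$$\mathbb E\kappa(\hat{\mathcal X})-\mathbb E\kappa(\mathcal T_*)\le s^{-2}\big[\mathbb E\Phi(\mathcal Y)-\mathbb EF(\mathcal T_*;\mathcal Y)\big]\le C\ell rs .$$

The first line of (15), applied to $\hat{\mathcal X}$, now yields

$$\frac{\operatorname{risk}(1)}{2(1+s)}\le\tfrac12\operatorname{mmse}(1)+\operatorname{mmse}(1+s)-\operatorname{mmse}(1-s)+C\ell rs .$$

Multiplying by $2(1+s)$ and using $\operatorname{mmse}(1+s)\le Cr$ gives the inequality in (4). The equality in (4) is the orthogonality property of conditional expectations. $\square$

*Proof of Corollary 3.* Applying (4) to $\mathcal X/\sigma$ gives

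$$0\le\operatorname{risk}(\sigma)-\operatorname{mmse}(\sigma)\le2\big[\operatorname{mmse}((1+s)\sigma)-\operatorname{mmse}((1-s)\sigma)\big]+C\sigma^2rs\log\Big(e+\frac{|\mathcal X|^2}{\sigma^2r}\Big).$$

The statement about sequences follows by monotonicity. The integral of the bracket against $d\sigma/\sigma$ over $[1,2]$ telescopes, and is at most $\operatorname{mmse}(2+2s)\log\frac{1+s}{1-s}\le Crs$. $\square$

### 4.4 Ranks above the critical scale

*Proof of Theorem 4.* Fix a frame $U$ with $r$ columns. The linear space $U\cdot\mathbb T(r,\dots,r)$ is contained in $\mathbb L_r$, and its dimension $D_0$ lies between $r^d/d!$ and $r^d$. Draw the coordinates of $\mathcal X$ in an orthonormal basis of this space independently and uniformly from $\{\pm N^{-1/2}\}$. Then $|\mathcal X|^2\le\omega r$.

For $\sigma\ge1$, each coordinate is observed in independent Gaussian noise of variance at least $1/N$. Every estimator therefore has average risk at least $cD_0/N\ge c\omega r$.

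We now bound the oracle risk for each such $\mathcal X$, assuming $\omega\ge1$. An operator norm net of the frames with mesh $1/(d\sqrt\omega)$ gives a $\sqrt r$-net of the orbit, with at most $\exp(CNr\log(e+\omega))$ points. Let $\mathcal T_0$ and $\mathcal T_1$ be the points of this net closest to $\mathcal X$ and to $\mathcal X+\sigma\mathcal N$, respectively. Then

$$|\mathcal T_1-\mathcal X|^2\le r+2\sigma\zeta\,|\mathcal T_1-\mathcal T_0|,$$

where $\zeta$ is the maximum of $|\langle\mathcal N,\mathcal T-\mathcal T_0\rangle|/|\mathcal T-\mathcal T_0|$ over the other points $\mathcal T$ of the net. Since $\mathbb E\zeta^2\le Cr\log(e+\omega)$, it follows that $\operatorname{mmse}(\sigma)\le Cr\log(e+\omega)$ for $\sigma\le2$.

The integrated excess risk is thus at least $c\omega r-Cr\log(e+\omega)$ on average over $\mathcal X$, and hence for some $\mathcal X$. Taking $\omega_1$ large completes the proof. $\square$

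## Appendix A. Proof of Lemma 7

Let $\varphi(g)=q(g)-\log(1-q(g))$, so that $2p=\sum_kc_k\operatorname{tr}\varphi(G_k/c_k)$. For $g>0$, the convex function $a\mapsto ga+\log(1+1/a)$ is minimal where $ga(1+a)=1$, that is, at $a=1/q-1$. Hence

$$\varphi(g)=\inf_{a>0}\Big[ga+\log\Big(1+\frac1a\Big)\Big],\qquad\varphi'(g)=\frac1q-1=\frac qg,\qquad gq'(g)=\frac{q(1-q)}{2-q}. \tag{16}$$

(a) We have $0\le-q-\log(1-q)\le\varphi(g)$. Taking $a=1/g$ gives $\varphi(g)\le1+\log(1+g)$. Each $G_k$ has rank at most $r$ and trace at most $d|\mathcal T|^2$, so the claim follows from the concavity of the logarithm.

(b) By (16), the derivative of $p(\mathcal T/\sigma)$ is $-\sigma^{-1}\sum_kc_k\operatorname{tr}Q_k(\mathcal T/\sigma)$. So the derivative of $\sigma p(\mathcal T/\sigma)$ is $\kappa(\mathcal T/\sigma)$. The second derivative is bounded by $Cr$ on $[\frac12,2]$, because $q$ and $gq'$ lie in $[0,1]$.

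(c) Put $\Theta_k=M_k^{\mathsf T}M_k$. For each mode $j$ of type $k$, apply $M$ to all modes of $\mathcal S$ except $j$, and form the $r\times r$ Gram matrix of the unfolding along $j$. Let $\Sigma_k$ be the sum of these matrices. Then

$$G_k(M\cdot\mathcal S)=M_k\Sigma_kM_k^{\mathsf T},\qquad\big|\mathsf D_M\mathcal S[x-M]\big|^2=\sum_k\operatorname{tr}\big[\Sigma_k(I-\Theta_k)\big].$$

The nonzero eigenvalues of $M_k\Sigma_kM_k^{\mathsf T}$ are those of $\Theta_k^{1/2}\Sigma_k\Theta_k^{1/2}$. It therefore suffices to prove, for $\Sigma\succeq0$ and $0\preceq\Theta\prec I$, that

$$\operatorname{tr}\varphi(\Theta^{1/2}\Sigma\Theta^{1/2})\le\operatorname{tr}[\Sigma(I-\Theta)]-\log\det(I-\Theta).$$

By continuity, we may assume $\Theta\succ0$. Put $G=\Theta^{1/2}\Sigma\Theta^{1/2}$ and $A=\Theta^{-1}-I$. The right side equals $\operatorname{tr}(GA)+\operatorname{tr}\log(I+A^{-1})$. In an eigenbasis of $G$, the convexity of $a\mapsto\log(1+1/a)$ bounds this from below by $\sum_i[G_{ii}A_{ii}+\log(1+1/A_{ii})]$. By (16), this sum is at least $\operatorname{tr}\varphi(G)$. $\square$

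## Appendix B. Proof of Lemma 6

**The free model.** Consider the full Fock space, which has an orthonormal basis indexed by the finite words in the letters $i$. Let $b_i$ be the operator that prepends the letter $i$, and let $\tau$ be the state given by the empty word. The operators $b_i+b_i^*$ form a free semicircular family, and $\tau$ is a trace on the algebra they generate.

Put $b=\sum_iH_i\otimes b_i$ and $H_{\rm free}=b+b^*$. Let $P$ be the projector on the copy of $\mathbb C^D$ indexed by the empty word. Then $b^*b=V\otimes 1$ and $Pb=0$. Completing the square as in Lehner (1999), we get for $t\in[0,1]$

$$L_t:=I+tV-\sqrt t\,H_{\rm free}=(I-\sqrt t\,b)^*(I-\sqrt t\,b)\succeq(I-\sqrt t\,b)^*P(I-\sqrt t\,b)=P .$$

Let $R=(L_t+\eta)^{-1}$ and $\bar R=(\mathrm{id}\otimes\tau)R$. Since $R\preceq(P+\eta)^{-1}$, we have $0\preceq\bar R\preceq I$.

The words ending in a given letter $i$ span a copy of the Fock space, on which $L_t$ compresses to $L_t$. This copy is coupled only to the empty word, through the block $-\sqrt tH_i$. The Schur complement formula gives the matrix Dyson equation

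$$\bar R^{-1}=(1+\eta)I+tV-t\sum_iH_i\bar RH_i .$$

Comparing it with $(\mathrm{id}\otimes\tau)[(L_t+\eta)R]=I$ shows that $(\mathrm{id}\otimes\tau)[H_{\rm free}R]=\sqrt t\sum_iH_i\bar RH_i\bar R$. Consequently, for $t>0$,

$$\begin{aligned}\frac{d}{dt}(\operatorname{tr}\otimes\tau)\log(L_t+\eta)&=\operatorname{tr}(V\bar R)-\frac12\sum_i\operatorname{tr}(H_i\bar RH_i\bar R)\\&=\frac12\operatorname{tr}V-\frac12\sum_i\operatorname{tr}\big[H_i(I-\bar R)H_i(I-\bar R)\big]\le\frac12\operatorname{tr}V .\end{aligned}$$

Let $\psi_y(u)=\frac12\log(u^2+y^2)$. Since $L_1\succeq0$ and $\psi_\eta(u)\le\log(u+\eta)$ for $u\ge0$, integration over $t$ gives

$$(\operatorname{tr}\otimes\tau)\,\psi_\eta(L_1)\le\tfrac12\operatorname{tr}V+D\eta .$$

**Return to the Gaussian matrix.** Put $L=I+V-H$. Theorem 2.8 of Bandeira et al. (2023), which applies to any self-adjoint matrix with jointly Gaussian entries, gives for $y>0$

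$$\big\|\mathbb E(\mathrm iy-L)^{-1}-(\mathrm{id}\otimes\tau)(\mathrm iy-L_1)^{-1}\big\|\le v^2\|V\|\,y^{-5}.$$

We have $\partial_y\psi_y(u)=-\operatorname{Im}(\mathrm iy-u)^{-1}$. The difference $\mathbb E\operatorname{tr}\psi_y(L)-(\operatorname{tr}\otimes\tau)\psi_y(L_1)$ tends to zero as $y\to\infty$. Integrating over $y\ge\eta$, we see that at $y=\eta$ it is at most $Dv^2\|V\|/(4\eta^4)\le D\eta/4$.

Since $|\psi_\eta'|\le1/(2\eta)$, the gradient of $\operatorname{tr}\psi_\eta(L)$ with respect to $(\xi_i)$ has squared norm at most $v^2D/(4\eta^2)$. Gaussian concentration gives

$$\log\mathbb Ee^{\operatorname{tr}\psi_\eta(L)}\le\mathbb E\operatorname{tr}\psi_\eta(L)+D\eta^3/8 .$$

Finally, Weyl's inequality gives $\log|\det(I+V_0-H)|\le\operatorname{tr}\psi_\eta(L)+D\eta^4/2$, and $\operatorname{tr}V\le\operatorname{tr}V_0+D\eta^5$. The error terms add up to less than $3D\eta$. $\square$

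## Appendix C. Standard tools

**Lemma 10.**

*(a) If $\omega\le1$, then $\mathbb E\|\mathcal N\|_{(3r)}^2\le Cr$ and $\operatorname{mmse}(\sigma)\le C\sigma^2r$.*

*(b) $\iota'(\sigma)=-\operatorname{mmse}(\sigma)/\sigma^3$.*

*(c) Let $x$ be a uniformly random $N_k\times r$ matrix with orthonormal columns, and $P$ an orthogonal projector of rank $m$. If $0<\theta<1$ and $m+r\le\theta N_k/2$, then*

$$\mathbb E\det(I-x^{\mathsf T}Px)^{-(1-\theta)N_k/2}\le(2/\theta)^{mr/2}.$$

*(d) $\mathrm{vol}\,\mathrm{Gr}(n+\rho,\rho)\le(2\pi e/n)^{n\rho/2}$.*

*Proof.* (a) Consider the multilinear form $\langle\mathcal N,(U^{(1)}\otimes\dots\otimes U^{(d)})\mathcal S\rangle$. Here the $U^{(j)}$ have $3r$ columns and operator norm at most one, and $\mathcal S$ is an unconstrained core with $|\mathcal S|\le1$. Its maximum bounds $\|\mathcal N\|_{(3r)}$, and is at most twice its maximum over a product of nets of mesh $1/(2d+2)$. This product has at most $e^{C(Nr+r^d)}\le e^{CNr}$ points, and each value is Gaussian with variance at most $1/N$. The first bound follows. The least squares estimator over $\mathbb L_r$ has error at most $2\sigma\|\mathcal N\|_{(2r)}$, which gives the second.

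(b) By Guo et al. (2005), the derivative of the mutual information of a Gaussian channel with respect to the signal-to-noise ratio is half the minimum mean squared error. Here that ratio is $N/\sigma^2$.

For (c) and (d), we use the digamma bounds $\log(u-\frac12)\le(\log\Gamma)'(u)\le\log u$, valid for $u>\frac12$.

(c) The determinant has Wilks' distribution (Muirhead, 1982, Chapter 10). It is a product of independent $\mathrm{Beta}(a_i,m/2)$ variables, with $a_i=(N_k-m-i+1)/2$ for $i=1,\dots,r$. With $u=(1-\theta)N_k/2$, the moment of order $-u$ of the $i$th factor is

$$\frac{\Gamma(a_i+m/2)}{\Gamma(a_i)}\cdot\frac{\Gamma(a_i-u)}{\Gamma(a_i-u+m/2)}\le\Big(\frac{a_i+m/2}{a_i-u-1/2}\Big)^{m/2}\le\Big(\frac2\theta\Big)^{m/2}.$$

(d) The volume equals $\prod_{i=1}^\rho\pi^{n/2}\,\Gamma(i/2)/\Gamma((n+i)/2)$. The lower digamma bound gives $\Gamma((n+i)/2)/\Gamma(i/2)\ge(n/(2e))^{n/2}$. $\square$

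## References

J.-M. Azaïs, F. Dalmao and Y. De Castro. Non-asymptotic tail bounds for the Kostlan–Shub–Smale field: tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665, 2026.

A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023. arXiv:2108.06312.

D. Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. arXiv:2204.00681, 2022.

G. Ben Arous, S. Mei, A. Montanari and M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.* 72, 2019.

S. Brendle. The isoperimetric inequality for a minimal submanifold in Euclidean space. *J. Amer. Math. Soc.* 34, 2021.

H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5, 2022.

Z. Fan, S. Mei and A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.* 49, 2021.

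M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63, 2017.

D. Gerard and P. Hoff. Adaptive higher-order spectral estimators. *Electron. J. Stat.* 11, 2017.

J. H. de M. Goulart, R. Couillet and P. Comon. A random matrix perspective on random tensors. *J. Mach. Learn. Res.* 23, 2022.

D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60, 2013.

A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30, 2020.

H. Lebeau, F. Chatelain and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. *J. Mach. Learn. Res.* 26, 2025.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

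T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *IEEE Int. Symp. Inform. Theory*, 2017.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Y. Qi and A. Decurninge. Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356, 2025.

R. Rossetti and G. Reeves. Statistical limits for finite-rank tensor estimation. arXiv:2506.06749, 2025.

M. E. A. Seddik, M. Guillaud and R. Couillet. When random tensors meet random matrices. *Ann. Appl. Probab.* 34, 2024.

A. A. Shabalin and A. B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* 118, 2013.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.

D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.* 35, 1977.

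A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 2018.
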